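\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\KL}{KL}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sharp efficiency bounds for non-confounding covariate adjustment in case-control association studies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a case-control study, a covariate that is independent of the exposure can be omitted, adjusted for, or used in a likelihood constrained by the disease prevalence. The efficiencies of the three resulting tests have been compared for a binary exposure and one binary covariate, in part only for a rare disease. We allow general covariate and exposure distributions, any prevalence, and an error of any size in the prevalence supplied to the constrained method. With the correct prevalence, the constrained test is asymptotically uniformly most powerful. Our main theorem determines the closure of the set of efficiencies that the competing tests can jointly have. It shows that adjustment is at least as powerful as omission for every covariate if and only if neither cases nor controls are over-represented by a factor greater than two. It also shows that if the prevalence odds are misstated by a factor $\kappa$, the worst-case efficiency of the constrained test is exactly $4\kappa/(1+\kappa)^2$.
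\end{abstract}
\noindent
KEY WORDS: Case-control design; Constrained maximum likelihood; Covariate adjustment; Kantorovich inequality; Pitman efficiency; Prevalence misspecification.

\section{Introduction}

Under prospective sampling, adding a risk factor that is independent of the exposure to a logistic regression does not reduce the Pitman efficiency of the test for the exposure \citep{robinson1991,neuhaus1998}. This guarantee can fail under case-control sampling \citep{kuo2010}. \citet{pirinen2012} found that adjustment often costs power when the prevalence is a few percent or less, and typically gains power when it exceeds about 20\%.

Several methods use additional knowledge about the population. \citet{chatterjee2005} and \citet{ma2010} developed semiparametric estimators under gene-environment independence. \citet{clayton2012} and \citet{zaitlen2012} proposed association tests that allow for known risk factors, and \citet{liu2021} used the prevalence to improve tests for random genetic effects. \citet{zhang2018} maximized the retrospective likelihood subject to exposure-covariate independence and a given prevalence.

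The work closest to ours is \citet{zhang2026}, whose results we cite by their numbers in the arXiv version. For a binary exposure and one binary covariate, they computed the efficiency of the unadjusted test relative to the adjusted test (Theorem 3.3). They showed that the constrained test improves on the unadjusted test to second order as the prevalence tends to zero (Theorem 3.4). They also gave Lipschitz bounds for the effect of a wrong prevalence on the constrained estimator, with constants that depend on the model (Theorem 3.5). They left categorical, continuous and multiple covariates open. Even for binary variables, these results do not rank the constrained and unadjusted tests at a general prevalence, or say how wrong the prevalence may be before the ranking is reversed.

In this paper we answer these questions for a covariate vector and a bounded exposure with unspecified distributions. There are three main findings. First, the constrained test attains the local power envelope at every prevalence, and all the relative efficiencies have closed forms. Second, for any working prevalence, we determine the joint range of the efficiencies of the unadjusted and constrained tests over all covariate distributions. This is the main theorem, and it gives best possible robustness bounds. Third, we find exactly how far the guarantee of \citet{robinson1991} extends to case-control sampling. With equal numbers of cases and controls, it holds for every covariate if and only if the prevalence lies in $[1/4,3/4]$. The first finding rests on standard local asymptotic theory. The other two rest on a covariance inequality, Lemma~\ref{lem:key}, which we believe to be new.

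\section{Models and Methods}\label{sec:model}

Let $D$ be the disease indicator, $E$ a real-valued exposure and $X$ a covariate vector of fixed dimension. In the population, $X$ and $E$ are independent, with distributions $F$ and $\Pi$. We assume that $X$ has a finite nonsingular covariance matrix, and that $E$ is bounded, with mean $\mu$ and variance $\sigma^2>0$. The disease model is
\begin{equation}\label{model}
\pr(D=1\mid X,E)=H(\alpha+\beta^\T X+\gamma E),\qquad H(\eta)=\frac{e^\eta}{1+e^\eta},
\end{equation}
and $f=\pr(D=1)$ is the prevalence. The data $(D_i,X_i,E_i)$, $i=1,\dots,n$, consist of independent random samples of $n_1$ cases and $n-n_1$ controls, where $s_n=n_1/n\to s\in(0,1)$. The hypothesis of interest is $H_0:\gamma=0$.

We name the three methods as in \citet{zhang2026}. The first, \textsc{Mar}, is the ordinary logistic regression of $D$ on $E$. The second, \textsc{Adj}, is the ordinary logistic regression of $D$ on $(X,E)$. Their estimated coefficients of $E$ are $\hat\gamma_M$ and $\hat\gamma_A$.

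The third, \textsc{AdjCon}, is the method of \citet{zhang2018}, here with both $F$ and $\Pi$ unspecified. It needs a working prevalence $t\in(0,1)$, which may differ from $f$. With $L(d,\eta)=d\eta-\log(1+e^\eta)$, it maximizes
\begin{equation}\label{lik}
l_n(\vartheta,u,v)=\sum_{i=1}^n\big\{L(D_i,a+b^\T X_i+gE_i)+\log(nu_i)+\log(nv_i)\big\}
\end{equation}
over $\vartheta=(a,b,g)\in\Theta$ and probability vectors $u$ and $v$, subject to
\begin{equation}\label{constraint}
\sum_{i=1}^n\sum_{j=1}^n u_iv_jH(a+b^\T X_i+gE_j)=t .
\end{equation}
The maximizing value of $g$ is denoted by $\hat\gamma_t$. For binary $X$ and $E$, this is the likelihood studied by \citet{zhang2026}. Put
\[
\kappa_t=\frac{t(1-f)}{f(1-t)},\qquad \alpha_t=\alpha+\log\kappa_t .
\]
We take $\Theta$ to be any compact set with $(\alpha_t,\beta,0)$ in its interior.

\section{Main Results}\label{sec:main}

Section~\ref{sec:normal} gives the limiting distributions of the estimators, and Section~\ref{sec:are} gives the efficiencies of the tests. The main theorem is in Section~\ref{sec:range}. Section~\ref{sec:threshold} applies it to the choice between \textsc{Mar} and \textsc{Adj}, and Section~\ref{sec:fixed} treats a fixed nonzero $\gamma$.

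\subsection{Asymptotic bias and normality}\label{sec:normal}

Until Section~\ref{sec:fixed}, fix a population with $\gamma=0$. Let $P=H(\alpha+\beta^\T X)$ be an individual's risk, and let $\Gamma$ be the population distribution of $P$, which has mean $f$. The symbols $\EE$, $\var$, $\cov$ and $\corr$ refer to the sampling distribution, in which $D=1$ with probability $s$ and $(X,E)$ given $D$ is distributed as in the population. Thus $E$ is independent of $(D,X)$, and $P$ has distribution $p\,\Gamma(dp)/f$ among cases and $(1-p)\Gamma(dp)/(1-f)$ among controls. For $t\in(0,1)$ define
\[
P_t=H(\alpha_t+\beta^\T X),\qquad R_t=D-P_t,\qquad V_t=\var(R_t).
\]
Then $P_f=P$, and Bayes' formula gives $\EE(D\mid X)=P_s$. We also need
\begin{equation}\label{rho}
\rho_t(p)=\frac{t(1-t)}{f(1-t)+(t-f)p},\qquad
h_t=\frac{1}{t(1-t)}\int p(1-p)\rho_t(p)\,\Gamma(dp).
\end{equation}
The function $\rho_t$ is positive and monotone on $[0,1]$, and $\rho_f\equiv1$. Direct calculation gives
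\begin{equation}\label{Pt}
P_t=\frac{1-f}{1-t}\,P\rho_t(P),\qquad 1-P_t=\frac ft\,(1-P)\rho_t(P).
\end{equation}
Averaging the first identity over controls and the second over cases, we obtain
\begin{equation}\label{condmean}
\EE(R_t\mid D)=(D-t)h_t .
\end{equation}

For real $c$ and $k$, let $\PP_n^{c,k}$ be the distribution of the data when $\gamma=cn^{-1/2}$ and the exposure distribution is $\{1+kn^{-1/2}(z-\mu)\}\Pi(dz)$. Here $F$ and $\beta$ are unchanged, and the intercept is chosen to keep the prevalence equal to $f$. The parameter $k$ reflects the fact that the mean exposure is unknown.

\begin{lemma}\label{lem:normal}
For every $t\in(0,1)$, the following limits hold in distribution under $\PP_n^{c,k}$:
\begin{gather*}
n^{1/2}\hat\gamma_M\to N\Big(ch_f,\ \frac1{\sigma^2s(1-s)}\Big),\qquad
n^{1/2}\hat\gamma_A\to N\Big(c,\ \frac1{\sigma^2s(1-s)h_s}\Big),\\
n^{1/2}\hat\gamma_t\to N\Big(c\,\frac{\cov(R_t,R_f)}{V_t},\ \frac1{\sigma^2V_t}\Big).
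\end{gather*}
\end{lemma}

The factor $h_f$ is the familiar attenuation caused by an omitted covariate \citep{neuhausjewell1993}. Let $T_M$, $T_A$ and $T_t$ be the Wald statistics formed with any estimators of these three variances that are consistent under $H_0$. For example, $\sigma^2V_t$ may be estimated by the product of the sample variances of $E_i$ and $D_i-H(\hat a+\hat b^\T X_i)$. Write $T_{AC}=T_f$. Taking $c=0$ in Lemma~\ref{lem:normal} shows that \textsc{AdjCon} has the correct asymptotic size for every working prevalence.

\subsection{Asymptotic relative efficiencies at any prevalence}\label{sec:are}

A sequence of tests has asymptotic level $\varepsilon$ if the upper limit of its rejection probability is at most $\varepsilon$ under $\PP_n^{0,k}$ for every $k$. It is asymptotically unbiased if, in addition, the lower limit is at least $\varepsilon$ under every $\PP_n^{c,k}$ with $c\ne0$. Such tests may use the true $f$, $F$ and $\beta$. Let $z_\varepsilon$ be the upper $\varepsilon$ quantile of the standard normal distribution. The Pitman efficiency $e_P(T,T')$ of two of our statistics is the squared ratio of their limiting means under $\PP_n^{c,k}$, $c\neq0$. We abbreviate
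\[
e_M=e_P(T_M,T_{AC}),\qquad e_A=e_P(T_A,T_{AC}),\qquad e_t=e_P(T_t,T_{AC}).
\]

\begin{theorem}\label{thm:are}
The following hold for all $f,s,t\in(0,1)$.

1. Under every $\PP_n^{c,k}$ with $c>0$, the test $T_{AC}>z_\varepsilon$ maximizes the upper limit of the power among all tests of asymptotic level $\varepsilon$. For every $c\ne0$, the test $|T_{AC}|>z_{\varepsilon/2}$ does so among all asymptotically unbiased tests of that level.

2. We have $e_t=\corr^2(R_t,R_f)$, $e_A=e_s$, $e_P(T_M,T_A)=h_f^2/h_s$ and
\begin{equation}\label{exact}
e_M=\bigg[1+\frac{\EE\{\var(P\mid D)\}}{s(1-s)h_f^2}\bigg]^{-1},\qquad
e_A=\bigg[1+\frac{\var(P_s-P)}{s(1-s)h_s}\bigg]^{-1}.
\end{equation}
In particular, $e_M<1$ unless $\beta=0$, and $e_A<1$ unless $P_s-P$ is constant.
\end{theorem}

The optimality argument follows \citet{choi1996}, and the link between Pitman efficiency and correlation is classical \citep{vaneeden1963}. The statistic $T_{AC}$ is asymptotically equivalent to a standardized sample covariance of $E$ and $R_f$, a logistic counterpart of the liability statistic of \citet{zaitlen2012}. For efficient scores in the independence model with a parametric exposure distribution, see \citet{ma2010}.

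Suppose that $X$ is binary with $\pr(X=1)=\theta$. Then $h_f^2/h_s$ is the expression in Theorem 3.3 of \citet{zhang2026}. Letting $\alpha\to-\infty$ in \eqref{exact} gives
\[
e_M=1-\theta(1-\theta)(e^\beta-1)^2\bigg\{\frac1s+\frac{e^\beta}{(1-s)(1-\theta+\theta e^\beta)^2}\bigg\}e^{2\alpha}+o(e^{2\alpha}),
\]
which is the rare-disease expansion of their Theorem 3.4. The coefficient printed in their arXiv version has one further negative term, which by \eqref{exact} should be absent. Their conclusion about the sign is unaffected.

\subsection{Range of the efficiencies under prevalence misspecification}\label{sec:range}

By Theorem~\ref{thm:are}, the efficiencies depend on the population only through $\Gamma$. Moreover, \textsc{Adj} has the same efficiency as \textsc{AdjCon} with the working prevalence $t=s$. It therefore suffices to study the pair $(e_M,e_t)$ as $\Gamma$ varies. Define
\begin{equation}\label{U}
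U_t=\frac{P_t-\EE(P_t\mid D)}{h_t}=D-t-\frac{R_t}{h_t}.
\end{equation}

\begin{lemma}\label{lem:key}
If $\Gamma$ is concentrated on $[p_-,p_+]\subseteq[0,1]$, then
\[
\EE\big[\{U_t-\rho_t(p_-)U_f\}\{U_t-\rho_t(p_+)U_f\}\big]\le0 .
\]
\end{lemma}

Geometrically, $U_t$ lies in the $L^2$ ball whose diameter joins $\rho_t(p_-)U_f$ and $\rho_t(p_+)U_f$. When the risks are unrestricted, the two multipliers are
\[
\ell_0=\rho_t(0)=\frac tf,\qquad \ell_1=\rho_t(1)=\frac{1-t}{1-f}.
\]
For $x,\omega\in[0,1]$, let
\begin{equation}\label{psi}
\psi(x,\omega)=\frac{[x+(1-x)\{\omega\ell_0+(1-\omega)\ell_1\}]^2}{x+(1-x)\{\omega\ell_0^2+(1-\omega)\ell_1^2\}},\qquad
\Psi(x)=\min_{0\le\omega\le1}\psi(x,\omega).
\end{equation}

\begin{theorem}\label{thm:range}
Fix $f,s,t\in(0,1)$. Every population with prevalence $f$ satisfies $\Psi(e_M)\le e_t\le1$. The closure of the set of pairs $(e_M,e_t)$ arising from these populations is exactly
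\[
\{(x,y):0\le x\le1,\ \Psi(x)\le y\le1\}.
\]
The closure is the same if $X$ is restricted to be a scalar with at most three values.
\end{theorem}

This region does not depend on the case fraction $s$ or on the exposure distribution. Since it is exact, the bounds read off from it cannot be improved.

\begin{corollary}\label{cor:robust}
Let $\ell=\max(\ell_0,\ell_1)$. Over all populations with prevalence $f$,
\begin{equation}\label{sharp}
\inf e_t=\frac{4\kappa_t}{(1+\kappa_t)^2},\qquad
\sup e_P(T_M,T_t)=\begin{cases}1,&\ell\le2,\\[2pt] \ell^2/\{4(\ell-1)\},&\ell>2.\end{cases}
\end{equation}
The supremum is unchanged if $X$ is restricted to be binary. In particular, $e_t\ge e_M$ for every population if and only if $|t-f|\le\min(f,1-f)$.
\end{corollary}

Misstating the prevalence odds by a factor of $1.5$ thus costs at most $4\%$ in efficiency, and a factor of $2$ costs at most $1/9$, however strong the covariates are. If $f\le1/2$, every working prevalence in $(0,2f]$ is at least as good as omitting the covariates. The first constant in \eqref{sharp} has the form of the Kantorovich bound, which also governs the inefficiency of least squares \citep{bloomfield1975}. A direct application of that bound does not give \eqref{sharp}, because $R_t/R_f$ ranges between $1/\kappa_t$ and $\kappa_t$ and the residuals are not centred.

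\subsection{Thresholds for covariate adjustment}\label{sec:threshold}

Setting $t=s$ gives the following comparison of the two ordinary logistic regressions.

\begin{corollary}\label{cor:adj}
We have $e_P(T_M,T_A)\le1$ for every population with prevalence $f$ if and only if
\begin{equation}\label{factor2}
s/2\le f\le(1+s)/2 .
\end{equation}
If $f<s/2$, then $\sup e_P(T_M,T_A)=s^2/\{4f(s-f)\}$. For all $f$ and $s$,
\[
\inf e_A=\inf\max(e_M,e_A)=4\kappa_s/(1+\kappa_s)^2 .
\]
\end{corollary}

Prospective sampling corresponds to $s=f$, so \eqref{factor2} describes the full extent of the guarantee of \citet{robinson1991}. For $s=1/2$ and $f=0.2$, the efficiency of \textsc{Mar} relative to \textsc{Adj} is at most $25/24$, which agrees with the empirical rule of \citet{pirinen2012}. The last display gives the largest possible advantage of \textsc{AdjCon} over an analyst who always chooses the better of the other two methods.

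More can be said if the individual risks are known to lie in a given range.

\begin{theorem}\label{thm:bounded}
Let $0\le p_-<f<p_+\le1$, and consider all populations with prevalence $f$, $\beta\ne0$ and $p_-\le P\le p_+$.

1. For every $t\in(0,1)$,
\[
\sup\frac{1-e_t}{1-e_M}=\max_{p\in\{p_-,p_+\}}\{\rho_t(p)-1\}^2 .
\]
For $[p_-,p_+]=[0,1]$, the right-hand side is $\{(t-f)/\min(f,1-f)\}^2$.

2. We have $e_A\ge e_M$ for all these populations if and only if $\rho_s\le2$ on $[p_-,p_+]$. We have $e_M\ge e_A$ for all of them if and only if $\rho_s\ge2$ on $[p_-,p_+]$, and in that case $e_M>e_A$.
\end{theorem}

By part 1, if $f\le1/2$, a working prevalence within 20\% of $f$ retains at least 96\% of the efficiency gain of \textsc{AdjCon} over \textsc{Mar}. To interpret part 2, suppose that $f<s$. Then $\rho_s$ is decreasing, and the equation $\rho_s(p)=2$ has the solution
\[
p^*=\frac{(1-s)(s-2f)}{2(s-f)}.
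\]
Adjustment for a risk factor loses power if no individual has a risk above $p^*$, and does not lose power if no individual has a risk below $p^*$. For $s=1/2$ and $f=0.01$, we have $p^*=12/49$. In that design, adjustment can help only if some subgroup has an absolute risk above 24\%.

\subsection{Estimation away from the null hypothesis}\label{sec:fixed}

The lower bound on the efficiency of \textsc{Adj} also holds at every fixed $\gamma$, and against competitors with more information than \textsc{AdjCon}. Let $\sigma_A^2$ be the asymptotic variance of $n^{1/2}(\hat\gamma_A-\gamma)$. Let $\sigma_*^2$ be the information bound for $\gamma$ in the parametric model in which $f$, $F$ and $\Pi$ are all known.

\begin{theorem}\label{thm:fixed}
For every $\gamma$, we have $\sigma_*^2/\sigma_A^2\ge4\kappa_s/(1+\kappa_s)^2$. For each $f$ and $s$, no larger constant is valid for all populations.
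\end{theorem}

Hence no regular estimator can reduce the asymptotic variance of \textsc{Adj} by a factor greater than $(1+\kappa_s)^2/(4\kappa_s)$, whatever it assumes about the prevalence and the distribution of $(X,E)$.

\appendix
\section*{Appendix}

Section~\ref{app:normal} proves Lemma~\ref{lem:normal}, and Section~\ref{app:are} proves Theorem~\ref{thm:are}. Lemma~\ref{lem:key} is proved in Section~\ref{app:key}, and Theorem~\ref{thm:range} and its corollaries in Section~\ref{app:range}. Sections~\ref{app:bounded} and~\ref{app:fixed} prove Theorems~\ref{thm:bounded} and~\ref{thm:fixed}. Section~\ref{app:discussion} discusses the scope of the results.

\section{Proof of Lemma~\ref{lem:normal}}\label{app:normal}

\subsection{Reduction to the null hypothesis}

All stochastic orders refer to $\PP_n^{0,0}$, under which the $E_i$ are a random sample from $\Pi$, independent of the $X_i$. By the implicit function theorem, the intercept under $\PP_n^{c,k}$ is $\alpha-c\mu n^{-1/2}+O(n^{-1})$. The prevalence is unchanged, and $L(d,\cdot)$ has bounded first and second derivatives. The likelihood ratio of the $i$th observation is therefore
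\[
1+n^{-1/2}(E_i-\mu)(cR_{f,i}+k)+r_{ni},
\]
where $r_{ni}$ has mean zero and is uniformly $O(n^{-1})$. Hence
\begin{equation}\label{lan}
\log\frac{d\PP_n^{c,k}}{d\PP_n^{0,0}}=n^{-1/2}\sum_i(E_i-\mu)(cR_{f,i}+k)-\frac{\sigma^2}2\EE(cR_f+k)^2+o_p(1).
\end{equation}
For a bounded function $W$ of $(D,X)$, put $S_n(W)=n^{-1/2}\sum_i(E_i-\mu)(W_i-\EE W)$. By \eqref{lan}, the central limit theorem and Le Cam's lemmas \citep[Chapter 6]{vaart1998}, $\PP_n^{c,k}$ is contiguous to $\PP_n^{0,0}$, and under $\PP_n^{c,k}$
\[
S_n(W)\to N\{c\sigma^2\cov(W,R_f),\ \sigma^2\var(W)\}.
\]
From \eqref{condmean} and $\EE(R_s\mid X)=0$,
\begin{equation}\label{covs}
\cov(D,R_f)=s(1-s)h_f,\qquad \cov(R_s,R_f)=V_s=\cov(D,R_s)=s(1-s)h_s .
\end{equation}
It is thus enough to prove that
\begin{equation}\label{linear}
n^{1/2}\hat\gamma=\frac{S_n(W)}{\sigma^2\var(W)}+o_p(1)
\end{equation}
for $(\hat\gamma,W)=(\hat\gamma_M,D)$, $(\hat\gamma_A,R_s)$ and $(\hat\gamma_t,R_t)$.

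Let $Z_i=E_i-\bar E$, where $\bar E$ is the sample mean. Suppose that $\hat W_1,\dots,\hat W_n$ depend only on the $(D_j,X_j)$ and that $n^{-1}\sum_i(\hat W_i-W_i)^2=o_p(1)$. Then
\begin{equation}\label{plug}
n^{-1/2}\sum_iZ_i\hat W_i=S_n(W)+o_p(1),
\end{equation}
because, given the $(D_j,X_j)$, the difference has mean zero and variance $o_p(1)$.

For \textsc{Adj}, use the regressors $(1,X_i,Z_i)$. The log-likelihood is concave, and its maximizer under $\gamma=0$ converges to $(\alpha_s,\beta,0)$. At this maximizer only the last component of the gradient is nonzero, and by \eqref{plug} it equals $n^{1/2}\{S_n(R_s)+o_p(1)\}$. On shrinking neighbourhoods of $(\alpha_s,\beta,0)$, the Hessian divided by $-n$ converges uniformly to a positive definite block-diagonal matrix whose last entry is $\sigma^2\EE\{P_s(1-P_s)\}=\sigma^2V_s$. Taylor expansion and concavity give \eqref{linear}. The same argument without $X$ applies to \textsc{Mar}.

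\subsection{Consistency of the constrained estimator}

We first eliminate $u$, by a device close to the profile likelihood of \citet{chatterjee2005}. Let
\[
w_n(p)=\frac{s_n}t\,p+\frac{1-s_n}{1-t}\,(1-p),\qquad \bar p_i=\sum_jv_jH(a+b^\T X_i+gE_j).
\]
The function $w_n$ is affine, is bounded away from zero and infinity on $[0,1]$, and has $w_n(t)=1$. So \eqref{constraint} implies $\sum_iu_iw_n(\bar p_i)=1$, and Jensen's inequality gives
\begin{equation}\label{major}
l_n(\vartheta,u,v)\le\tilde l_n(\vartheta,v):=\sum_i\big\{L(D_i,a+b^\T X_i+gE_i)-\log w_n(\bar p_i)+\log(nv_i)\big\}.
\end{equation}
Conversely, suppose that $(\vartheta,v)$ satisfies
\begin{equation}\label{feasible}
\frac1n\sum_i\frac{s_n\bar p_i}{t\,w_n(\bar p_i)}=s_n .
\end{equation}
Then $u_i=1/\{nw_n(\bar p_i)\}$ satisfies $\sum_iu_i\bar p_i=t$ and $\sum_iu_i(1-\bar p_i)=1-t$. This $u$ is feasible and gives equality in \eqref{major}.

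With $\delta_n=\logit s_n-\logit t$, we have
\begin{equation}\label{offset}
w_n\{H(\eta)\}=\frac{1-s_n}{1-t}\cdot\frac{1+e^{\eta+\delta_n}}{1+e^\eta},\qquad
\frac{s_nH(\eta)}{t\,w_n\{H(\eta)\}}=H(\eta+\delta_n).
\end{equation}
Write $\zeta=(a+g\bar E,b^\T)^\T$, $\tilde X_i=(1,X_i^\T)^\T$ and $\eta_i=\zeta^\T\tilde X_i$, so that $a+b^\T X_i+gE_j=\eta_i+gZ_j$. Let $l_n^0(\zeta)$ be the value of $\tilde l_n$ at $g=0$ and $v_j\equiv1/n$. By \eqref{offset}, $l_n^0(\zeta)$ equals $\sum_iL(D_i,\eta_i+\delta_n)$ plus a constant, which is an ordinary logistic log-likelihood with an offset.

Regard the two samples as initial segments of two infinite sequences. The maximizer $\tilde\zeta$ of $l_n^0$ depends only on the $(D_i,X_i)$ and, by concavity, converges almost surely to $\zeta_t=(\alpha_t,\beta^\T)^\T$. With $\tilde\eta_i=\tilde\zeta^\T\tilde X_i$, the score equation for the intercept is
\begin{equation}\label{score}
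n^{-1}\sum_iH(\tilde\eta_i+\delta_n)=s_n ,
\end{equation}
which is \eqref{feasible} at this point. So for large $n$ a constrained maximizer $(\hat\vartheta,\hat u,\hat v)$ exists, by compactness, and
\begin{equation}\label{crude}
\tilde l_n(\hat\vartheta,\hat v)\ge l_n(\hat\vartheta,\hat u,\hat v)\ge l_n^0(\tilde\zeta)\ge l_n^0(\zeta_t).
\end{equation}

Let $\mathcal M$ be the set of distributions on a compact interval containing the support of $\Pi$, with the weak topology. Let $\hat\Pi\in\mathcal M$ put mass $\hat v_j$ at $E_j$, and let $w=\lim w_n$. For $(\vartheta,\Pi')\in\Theta\times\mathcal M$, define
\[
m_{\vartheta,\Pi'}(d,x,z)=L(d,a+b^\T x+gz)-\log w\Big\{\int H(a+b^\T x+gz')\,\Pi'(dz')\Big\}.
\]
This function is continuous in $(\vartheta,\Pi')$ on a compact metric space, and is bounded in absolute value by a multiple of $1+\|x\|$. The uniform strong law therefore applies in each sample. Jensen's inequality within tied exposure values gives $n^{-1}\sum_j\log(n\hat v_j)\le-\KL(\Pi_n\|\hat\Pi)$, where $\Pi_n$ is the empirical distribution of the $E_j$. The Kullback--Leibler divergence $\KL$ is jointly lower semicontinuous under weak convergence \citep{posner1975}. Put $\vartheta_t=(\alpha_t,\beta,0)$. By \eqref{crude}, almost surely every limit point $(\vartheta,\Pi')$ of $(\hat\vartheta,\hat\Pi)$ satisfies
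\begin{equation}\label{kl}
\EE m_{\vartheta_t,\Pi}-\EE m_{\vartheta,\Pi'}+\KL(\Pi\|\Pi')\le0 .
\end{equation}

Since $w$ is affine, $w(d)\exp\{m_{\vartheta,\Pi'}(d,x,z)\}\Pi'(dz)$ is a probability distribution for $(d,z)$, for each $x$. By \eqref{offset}, at $(\vartheta_t,\Pi)$ it is the sampling distribution of $(D,E)$ given $X=x$. The left side of \eqref{kl} is the expected divergence between these two conditional distributions, so they agree almost surely. Comparing the log odds of $D$ given $(X,E)$ yields $\vartheta=\vartheta_t$. Comparing the distributions of $E$ then yields $\Pi'=\Pi$. Thus $(\hat\vartheta,\hat\Pi)\to(\vartheta_t,\Pi)$.

\subsection{Expansion of the constrained estimator}

Let $y=\sum_jv_jZ_j$. Consider any random sequence $(\zeta,g,v)$ such that $\zeta\to\zeta_t$, $g\to0$, $y\to0$ and $\sum_jv_jZ_j^2\to\sigma^2$ in probability. The constrained maximizer is such a sequence. Uniformly in $i$,
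\[
\bar p_i=H(\eta_i)+gyH'(\eta_i)+\tfrac12g^2\sigma^2H''(\eta_i)+o_p(g^2).
\]
Let $w_n'$ be the slope of $w_n$. Differentiating the logarithm of the first identity in \eqref{offset} once and twice gives
\begin{align*}
\frac{w_n'H'(\eta)}{w_n\{H(\eta)\}}&=H(\eta+\delta_n)-H(\eta),\\
\frac{w_n'H''(\eta)}{w_n\{H(\eta)\}}&=H'(\eta+\delta_n)-H'(\eta)+\{H(\eta+\delta_n)-H(\eta)\}^2 .
\end{align*}
Put $r=\EE R_t=\EE(P_s-P_t)$, and note that $\EE\{P_s(1-P_s)+(P_s-P_t)^2\}=\EE R_t^2=V_t+r^2$. It follows that
\[
\sum_i\log\frac{w_n(\bar p_i)}{w_n\{H(\eta_i)\}}=nrgy+\tfrac12ng^2\sigma^2\big[V_t+r^2-\EE\{P_t(1-P_t)\}\big]+o_p\{n(g^2+y^2)\}.
\]
Also,
\begin{align*}
&\sum_i\{L(D_i,\eta_i+gZ_i)-L(D_i,\eta_i)\}\\
&\qquad=g\sum_iZ_i\{D_i-H(\eta_i)\}-\tfrac12ng^2\sigma^2\EE\{P_t(1-P_t)\}+o_p(ng^2).
\end{align*}
By independence, $n^{-1}\sum_iZ_iH'(\zeta^\T\tilde X_i)\tilde X_i\to0$ uniformly for $\zeta$ in compact sets. Replacing $\eta_i$ by $\tilde\eta_i$ in $\sum_iZ_i\{D_i-H(\eta_i)\}$ therefore changes this sum by $o_p(n\|\zeta-\tilde\zeta\|)$. Define
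\[
g^\circ=\frac{1}{n\sigma^2V_t}\sum_iZ_i\{D_i-H(\tilde\eta_i)\}.
\]
By \eqref{plug}, $n^{1/2}g^\circ=S_n(R_t)/(\sigma^2V_t)+o_p(1)$. Collecting terms, we obtain
\begin{equation}\label{expand}
\begin{split}
\tilde l_n={}&l_n^0(\zeta)+n\sigma^2V_tgg^\circ-\tfrac12n\sigma^2(V_t+r^2)g^2-nrgy+\sum_j\log(nv_j)\\
&+o_p\{n(g^2+y^2+\|\zeta-\tilde\zeta\|^2)\}.
\end{split}
\end{equation}

We next bound the constrained maximum from below. Take $g=g^\circ$, $v_j=(1-rg^\circ Z_j)/n$ and $\eta_i=\tilde\eta_i+\tau$. Then
\[
y=-r\sigma^2g^\circ+o_p(n^{-1/2}),\qquad \sum_j\log(nv_j)=-\tfrac12nr^2\sigma^2(g^\circ)^2+o_p(1).
\]
Moreover $\bar p_i=H(\tilde\eta_i+\tau)+O_p(n^{-1})$, uniformly in $i$ and $\tau$. So the left side of \eqref{feasible} is $n^{-1}\sum_iH(\tilde\eta_i+\tau+\delta_n)+O_p(n^{-1})$. By \eqref{score} and the intermediate value theorem, with probability tending to one \eqref{feasible} holds for some $|\tau|\le n^{-2/3}$. For this $\tau$ we have $l_n^0(\zeta)\ge l_n^0(\tilde\zeta)-n\tau^2/8$. Equality holds in \eqref{major} at this feasible point, so \eqref{expand} gives
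\begin{equation}\label{lower}
\tilde l_n(\hat\vartheta,\hat v)\ge l_n(\hat\vartheta,\hat u,\hat v)\ge l_n^0(\tilde\zeta)+\tfrac12n\sigma^2V_t(g^\circ)^2+o_p(1).
\end{equation}

Finally, let $(\zeta,g,v)$ be the constrained maximizer. For some constant $C>0$, with probability tending to one, $l_n^0(\zeta)\le l_n^0(\tilde\zeta)-Cn\|\zeta-\tilde\zeta\|^2$. Since $\sum_jv_j\{1-y(Z_j-y)/\sigma^2\}=1$ and $y=o_p(1)$, Jensen's inequality gives
\[
\sum_j\log(nv_j)\le-\sum_j\log\{1-y(Z_j-y)/\sigma^2\}=-\frac{ny^2}{2\sigma^2}+o_p(ny^2).
\]
Put
\[
Q=n\Big\{C\|\zeta-\tilde\zeta\|^2+\tfrac12\sigma^2V_t(g-g^\circ)^2+\frac{(y+r\sigma^2g)^2}{2\sigma^2}\Big\}.
\]
The remainder in \eqref{expand} is $o_p(1+Q)$, because $n(g^\circ)^2=O_p(1)$. Completing squares in \eqref{expand} gives
\[
\tilde l_n(\hat\vartheta,\hat v)\le l_n^0(\tilde\zeta)+\tfrac12n\sigma^2V_t(g^\circ)^2-Q+o_p(1+Q).
\]
Together with \eqref{lower}, this shows that $Q=o_p(1)$. Hence $n^{1/2}(\hat\gamma_t-g^\circ)=o_p(1)$, which is \eqref{linear}. \qed

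\section{Proof of Theorem~\ref{thm:are}}\label{app:are}

Let $N_n$ be the vector with components $S_n(R_f)/(\sigma V_f^{1/2})$ and $n^{-1/2}\sum_i(E_i-\mu)/\sigma$. Under $\PP_n^{0,0}$ it is asymptotically standard bivariate normal. The right side of \eqref{lan} equals $\lambda^\T N_n-\|\lambda\|^2/2+o_p(1)$, where
\[
\lambda_1=c\sigma V_f^{1/2},\qquad \lambda_2=\sigma(k+c\,\EE R_f).
\]
The map $(c,k)\mapsto\lambda$ is a bijection of the plane.

Let $\phi_n$ be tests of asymptotic level $\varepsilon$. Every subsequence has a further subsequence along which $(\phi_n,N_n)$ converges in distribution under $\PP_n^{0,0}$, to $(\phi,N)$ say. Let $\bar\phi(N)$ be the conditional mean of $\phi$ given $N$. By Le Cam's third lemma, along this subsequence the power under each $\PP_n^{c,k}$ converges to the power of $\bar\phi$ when $N$ is normal with mean $\lambda$ and identity covariance matrix. Thus $\bar\phi$ has level $\varepsilon$ on the line $\lambda_1=0$, and it is unbiased if $\phi_n$ is asymptotically unbiased.

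For fixed $\lambda_2$, the first component of $N$ is sufficient for $\lambda_1$. The one-sided normal test based on it is uniformly most powerful, and the two-sided test is uniformly most powerful unbiased. By Lemma~\ref{lem:normal}, $T_{AC}\to N(\lambda_1,1)$ under $\PP_n^{c,k}$, so $T_{AC}$ attains both power bounds. This proves part 1.

By Lemma~\ref{lem:normal} and \eqref{covs}, the limiting means of $T_M$, $T_A$ and $T_t$ are $\lambda_1\corr(W,R_f)$ with $W=D$, $R_s$ and $R_t$, respectively. Hence
\[
e_t=\corr^2(R_t,R_f),\qquad e_M=\frac{s(1-s)h_f^2}{V_f},\qquad e_A=e_s=\frac{s(1-s)h_s}{V_f}.
\]
Conditioning on $D$ and on $X$ in turn gives
\[
V_f=s(1-s)h_f^2+\EE\{\var(P\mid D)\}=s(1-s)h_s+\var(P_s-P),
\]
and \eqref{exact} follows. The distributions of $P$ among cases and among controls are both equivalent to $\Gamma$. So $\var(P\mid D)$ vanishes only if $P$ is constant, that is, only if $\beta=0$. \qed

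\section{Proof of Lemma~\ref{lem:key}}\label{app:key}

Write $\rho=\rho_t$ and $\pi(p)=(1-f)p\rho(p)/(1-t)$, so that $P_t=\pi(P)$. Apply \eqref{Pt} to $\pi(p)\{1-\pi(q)\}-\pi(q)\{1-\pi(p)\}$. This gives, for $p,q\in[0,1]$,
\begin{equation}\label{divided}
\pi(p)-\pi(q)=\frac{f(1-f)}{t(1-t)}\,\rho(p)\rho(q)(p-q).
\end{equation}
The idea is to centre $P$ at a point $q$ that suits cases and controls simultaneously. Since $\rho$ is continuous, there is a $q\in[0,1]$ with
\begin{equation}\label{q}
\rho(q)=\frac{\int p(1-p)\rho(p)\,\Gamma(dp)}{\int p(1-p)\,\Gamma(dp)}=\frac{t(1-t)h_t}{f(1-f)h_f}.
\end{equation}
Let $Y=(P-q)/h_f$ and $Y'=\{P_t-\pi(q)\}/h_t$. Then $U_f=Y-\EE(Y\mid D)$ and $U_t=Y'-\EE(Y'\mid D)$. By \eqref{divided} and \eqref{q},
\begin{equation}\label{first}
Y'=\rho(P)\,Y .
\end{equation}
For $d=0$ and $d=1$, equations \eqref{rho}, \eqref{Pt} and \eqref{q} give
\begin{equation}\label{ends}
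d-t=\rho(d)(d-f),\qquad \frac{d-\pi(q)}{h_t}=\rho(d)\,\frac{d-q}{h_f}.
\end{equation}
By \eqref{condmean},
\[
\EE(Y\mid D)=\frac{D-q}{h_f}-(D-f),\qquad \EE(Y'\mid D)=\frac{D-\pi(q)}{h_t}-(D-t).
\]
Therefore
\begin{equation}\label{second}
\EE(Y'\mid D)=\rho(D)\,\EE(Y\mid D).
\end{equation}

Let $\chi(p)=\{\rho(p)-\rho(p_-)\}\{\rho(p)-\rho(p_+)\}$. The expectation in the lemma is the mean of the conditional covariance of $Y'-\rho(p_-)Y$ and $Y'-\rho(p_+)Y$ given $D$. By \eqref{first} and \eqref{second}, it equals
\[
\EE\{\chi(P)Y^2\}-\EE\big[\chi(D)\{\EE(Y\mid D)\}^2\big].
\]
Because $\rho$ is monotone, $\chi\le0$ on $[p_-,p_+]$, while $\chi(0)\ge0$ and $\chi(1)\ge0$. The expression is therefore at most zero. \qed

\section{Proof of Theorem~\ref{thm:range} and Corollaries~\ref{cor:robust} and~\ref{cor:adj}}\label{app:range}

\subsection{The inequality}

If $\beta=0$, then $e_M=e_t=1=\Psi(1)$. Otherwise $\EE U_f^2>0$, and we put
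\[
A=\frac{\EE(U_tU_f)}{\EE U_f^2},\qquad B=\frac{\EE U_t^2}{\EE U_f^2}.
\]
By \eqref{U}, $(R_t-\EE R_t)/h_t=D-s-U_t$, and $U_t$ is uncorrelated with $D$. Theorem~\ref{thm:are} then gives
\begin{equation}\label{AB}
e_M=\frac{s(1-s)}{s(1-s)+\EE U_f^2},\qquad e_t=\frac{\{e_M+(1-e_M)A\}^2}{e_M+(1-e_M)B}.
\end{equation}
Suppose that $p_-\le P\le p_+$, and write $\rho_\pm=\rho_t(p_\pm)$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:key} give
\[
A^2\le B\le(\rho_-+\rho_+)A-\rho_-\rho_+ .
\]
So $A$ lies between $\rho_-$ and $\rho_+$, and for some $\omega\in[0,1]$,
\begin{equation}\label{mix}
A=\omega\rho_-+(1-\omega)\rho_+,\qquad B\le\omega\rho_-^2+(1-\omega)\rho_+^2 .
\end{equation}
Taking $[p_-,p_+]=[0,1]$, we conclude that $1\ge e_t\ge\psi(e_M,\omega)\ge\Psi(e_M)$.

\subsection{Attainability}\label{app:attain}

Every nondegenerate, finitely supported $\Gamma$ on $(0,1)$ with mean $f$ arises from \eqref{model}: take $X=\logit P$, $\alpha=0$ and $\beta=1$. Formulas \eqref{rho}--\eqref{condmean}, \eqref{U} and \eqref{AB} extend to every $\Gamma$ on $[0,1]$ that has mean $f$ and is not concentrated on $\{0,1\}$. On this class they define $e_M$ and $e_t$ as weakly continuous functions of $\Gamma$. Replacing $P$ by $(1-\tau)P+\tau f$ and letting $\tau\downarrow0$ shows that finitely supported distributions with atoms at $0$ or $1$ give points of the closure. We use two families.

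First, let $\Gamma$ be supported on two points $0<p_1<f<p_2<1$. By \eqref{divided} and \eqref{q}, $U_t=AU_f$ with $A=\rho_t(p_1)\rho_t(p_2)/\rho_t(q)$. Here $\rho_t(q)=m_1\rho_t(p_1)+m_2\rho_t(p_2)$, where $m_1+m_2=1$ and
\[
m_1:m_2=p_1(1-p_1)(p_2-f):p_2(1-p_2)(f-p_1).
\]
Since $1/\rho_t$ is affine, $A=\rho_t(p^\dagger)$ with $p^\dagger=m_1p_2+m_2p_1$. Substituting for $m_1$ and $m_2$ gives
\[
\logit p^\dagger=\logit p_1+\logit p_2-\logit f .
\]
Any given $p^\dagger\in(0,1)$ is therefore obtained, for every $z>0$, by taking
\begin{equation}\label{path}
\logit p_1=\logit\min(f,p^\dagger)-z,\qquad \logit p_2=\logit\max(f,p^\dagger)+z .
\end{equation}
As $z\to0$, the variance $(p_2-f)(f-p_1)$ of $\Gamma$ tends to zero, so $e_M\to1$. As $z\to\infty$, we have $h_f\to0$, while $h_f/h_s$ is bounded by \eqref{rho}. Hence $e_M\le e_M/e_A=h_f^2/h_s\to0$. By continuity, binary covariates give every point
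\begin{equation}\label{binary}
\bigg(x,\ \frac{\{x+(1-x)A\}^2}{x+(1-x)A^2}\bigg),\qquad 0<x<1,\quad A=\rho_t(p^\dagger),\quad 0<p^\dagger<1 .
\end{equation}
In the closure, $A$ can be any number between $\ell_0$ and $\ell_1$ inclusive, and in particular can equal $1$.

Second, let $\nu_0,\nu_1\in(0,1]$ and $\bar\nu=f\nu_1+(1-f)\nu_0$. Let $\Gamma$ put masses $(1-f)(1-\nu_0)$, $\bar\nu$ and $f(1-\nu_1)$ at $0$, $p^\circ=f\nu_1/\bar\nu$ and $1$, respectively. Its mean is $f$, and $\pr(P=p^\circ\mid D=d)=\nu_d$. The residual $R_t$ vanishes unless $P=p^\circ$, so \eqref{condmean} forces $R_t/h_t=(D-t)1\{P=p^\circ\}/\nu_D$. By \eqref{U} and the first identity in \eqref{ends},
\[
U_t=(D-t)\big(1-1\{P=p^\circ\}/\nu_D\big)=\ell_DU_f,\qquad \EE(U_f^2\mid D=d)=(d-f)^2(1/\nu_d-1).
\]
The two conditional moments can be given any nonnegative values. We can therefore make $e_M$ equal to any $x\in(0,1)$, and make the controls' share of $\EE U_f^2$ equal to any $\omega\in[0,1]$. Then \eqref{AB} gives $e_t=\psi(x,\omega)$.

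Fix $x\in(0,1)$ and consider the values $y$ for which $(x,y)$ is in the closure. The first family provides an interval containing $1$ and $\psi(x,1)$. The second provides an interval containing $\psi(x,1)$ and $\Psi(x)$. Together they cover $[\Psi(x),1]$. Since $\Psi$ is continuous and at most $1$, the region in the theorem is closed and is the closure of its part with $0<x<1$. This proves Theorem~\ref{thm:range}. \qed

\subsection{The corollaries}

We have $\psi(x,\omega)=M_1^2/M_2$, where $M_1$ and $M_2$ are the first two moments of a distribution on $\{1,\ell_0,\ell_1\}$. As $1$ lies between $\ell_0$ and $\ell_1$, the usual proof of the Kantorovich inequality gives
\[
M_2\le(\ell_0+\ell_1)M_1-\ell_0\ell_1\le\frac{(\ell_0+\ell_1)^2}{4\ell_0\ell_1}M_1^2 .
\]
Both inequalities are equalities at $x=0$ and $\omega=\ell_1/(\ell_0+\ell_1)$. Since $\ell_0/\ell_1=\kappa_t$, we obtain $\min_x\Psi(x)=\Psi(0)=4\kappa_t/(1+\kappa_t)^2$. With Theorem~\ref{thm:range}, this gives the first formula in \eqref{sharp}.

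For $x>0$, put $z=(1-x)\{\omega\ell_0+(1-\omega)\ell_1\}/x$. Then
\[
\frac{x}{\psi(x,\omega)}\le\frac{1+\ell z}{(1+z)^2}.
\]
Equality holds when $\omega\in\{0,1\}$ selects the larger of $\ell_0$ and $\ell_1$. In that case $z$ ranges over $[0,\infty)$, and $(x,\psi(x,\omega))$ is a limit of the binary points \eqref{binary}. The derivative of the right side has the sign of $\ell-2-\ell z$. Its maximum is therefore $1$ if $\ell\le2$, and $\ell^2/\{4(\ell-1)\}$ otherwise. Since $e_P(T_M,T_t)=e_M/e_t$, the second formula follows. The condition $\ell\le2$ says that $-(1-f)\le t-f\le f$, and $-f<t-f<1-f$ always holds. This proves Corollary~\ref{cor:robust}.

For $t=s$, the condition $\ell\le2$ is \eqref{factor2}, and $\ell=s/f$ when $f<s/2$. The two infima in Corollary~\ref{cor:adj} agree because $(0,\Psi(0))$ belongs to the closure. \qed

\section{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}

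Apply the inequality $x^2/y\ge2x-y$, valid for $y>0$, to \eqref{AB}, and then use \eqref{mix}. This gives
\[
\frac{1-e_t}{1-e_M}\le1-2A+B\le\omega(\rho_--1)^2+(1-\omega)(\rho_+-1)^2 ,
\]
which proves the upper bound in part 1. Now fix $p^\dagger\in(p_-,p_+)$ and let $z\to0$ in \eqref{path}. Eventually $p_1,p_2\in(p_-,p_+)$, and by \eqref{binary}
\begin{equation}\label{limit}
\frac{1-e_t}{1-e_M}=\frac{e_M(A-1)^2}{e_M+(1-e_M)A^2}\to\{\rho_t(p^\dagger)-1\}^2 .
\end{equation}
Letting $p^\dagger$ tend to $p_-$ or $p_+$ completes the proof of part 1.

Take $t=s$. Since $\rho_s>0$, the supremum in part 1 is at most $1$ exactly when $\rho_s\le2$ on $[p_-,p_+]$. This is the first assertion of part 2. If $\rho_s<2$ somewhere on $[p_-,p_+]$, then \eqref{limit} gives a population with $e_A>e_M$.

It remains to treat the case in which $\rho_s\ge2$ on $[p_-,p_+]$. Clearing denominators verifies the identity
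\[
\rho_t(p)\bigg\{\frac{p(1-p)}{t(1-t)}+\frac{(p-f)^2}{f(1-f)}\bigg\}=\frac{(1-t)p}f+\frac{t(1-p)}{1-f}.
\]
Integrating it with respect to $\Gamma$ gives
\[
1-h_t=\frac1{f(1-f)}\int\rho_t(p)(p-f)^2\,\Gamma(dp).
\]
Using this with $t=s$ and $t=f$, we obtain $1-h_s\ge2(1-h_f)>0$. Hence $h_s\le2h_f-1<h_f^2$, that is, $e_M>e_A$. \qed

\section{Proof of Theorem~\ref{thm:fixed}}\label{app:fixed}

Let $G=(X^\T,E)^\T$, let $p=p(G)$ be the risk in \eqref{model}, and define
\[
d\Lambda=p(1-p)\,dF\,d\Pi,\qquad \bar G=\frac{\int G\,d\Lambda}{\int d\Lambda},\qquad c_1=\frac sf,\qquad c_0=\frac{1-s}{1-f}.
\]
Put $w=c_1p+c_0(1-p)$. In the sample, $G$ has distribution $w\,dF\,d\Pi$, and $D=1$ has conditional probability $c_1p/w$.

When $f$, $F$ and $\Pi$ are known, $\alpha$ is a function of $(\beta,\gamma)$ with gradient $-\bar G$. The score for $(\beta,\gamma)$ is then $(G-\bar G)(D-p)$. Let $I$ be the information matrix per observation. For a vector $\xi\ne0$, put $y=\xi^\T(G-\bar G)$, $K=\int y^2\,d\Lambda$ and $\bar w=\int y^2w\,d\Lambda/K$. Then
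\[
\xi^\T I\xi=\int y^2\{c_1(1-p)+c_0p\}\,d\Lambda=K(c_0+c_1-\bar w).
\]
By \citet{prentice1979}, the asymptotic covariance matrix of the \textsc{Adj} slopes is the slope block of the inverse prospective information. It equals $J^{-1}$, where
\[
\xi^\T J\xi=\min_a\int(y-a)^2\,\frac{c_0c_1}w\,d\Lambda .
\]
Since $\int y\,d\Lambda=0$, we have $K=\int y(y-a)\,d\Lambda$ for every $a$. The Cauchy--Schwarz inequality then gives $\xi^\T J\xi\ge c_0c_1K/\bar w$. Therefore
\[
\frac{\xi^\T I\xi}{\xi^\T J\xi}\le\frac{\bar w(c_0+c_1-\bar w)}{c_0c_1}\le\frac{(c_0+c_1)^2}{4c_0c_1}=\frac{(1+\kappa_s)^2}{4\kappa_s}.
\]
Inverting this matrix inequality and taking the last diagonal entries proves the bound.

At $\gamma=0$, the matrix $I$ is block diagonal with last entry $\sigma^2\EE R_f^2\ge\sigma^2V_f$. So $\sigma_*^2/\sigma_A^2\le V_s/V_f=e_A$, and Corollary~\ref{cor:adj} shows that the constant cannot be increased. \qed

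\section{Additional discussion}\label{app:discussion}

When the exposure and covariates are independent, the results support using \textsc{AdjCon} even if the prevalence is only roughly known. Its asymptotic size does not depend on the working prevalence. For $f\le1/2$, an underestimate of the prevalence never makes it less efficient than \textsc{Mar}, and an overestimate can do so only if it exceeds $2f$. If only ordinary logistic regression is available, \eqref{factor2} and the critical risk $p^*$ identify the situations in which the choice can be made without knowing the covariate distribution.

The results on a misspecified prevalence concern local alternatives. They do not bound the bias of $\hat\gamma_t$ at a fixed $\gamma\ne0$, which is the subject of Theorem 3.5 of \citet{zhang2026}. Our proof of Lemma~\ref{lem:normal} uses a bounded exposure and a compact parameter set. The validity of \textsc{Mar} and \textsc{AdjCon} relies on the independence of $X$ and $E$, whereas that of \textsc{Adj} does not. We have not treated stratified or matched sampling.

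\end{document}
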